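# EXACT STATE-DIMENSION LAWS FOR COUPLED LONG-MEMORY CHANNELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recurrent predictor of a multichannel process must share a finite state among all channels. For long-memory processes, sharp multichannel laws for the resulting loss have been proved within shift-register classes. We determine the loss over all stable linear predictors. Let the Wold factor be $G_1(z)(1-z)^{-D}G_2(z)$, where $D\neq0$ is any matrix with spectrum in $|\operatorname{Re}d|<\frac12$ and $G_1,G_2$ are stable invertible meromorphic filters with $G_2(1)=I$. We prove that the least excess risk attainable with $r$ states satisfies

$$\mathcal E_r^{\mathrm{MIMO}}\sim 32\,\Lambda\,\sqrt{\kappa r}\;e^{-2\pi\sqrt{r/\kappa}}.$$

Here $\kappa=\operatorname{rank}D$, and $\Lambda$ is the geometric mean of the nonzero eigenvalues of $\sin(\pi D)\,\Sigma\,\sin(\pi D)^*$, where $\Sigma$ is the innovation covariance. It follows that channel mixing, constant or frequency-dependent, changes the defect by an exact determinant factor. We also find the optimal allocation of states among heterogeneous channels, and we show that predicting the unmixed channels separately loses exactly a Hadamard ratio.

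## 1. Introduction

A linear recurrent layer keeps $r$ numbers about the past. Its excess risk over the full-past predictor measures what this compression costs. When several coupled channels have long memory, one wants to know how fast the cost decays with $r$, how the states should be divided, and how the coupling affects the answer.

These questions are studied in [1], where the optimal defect $\mathcal E_r^{\mathrm{MIMO}}$ is identified with a matrix-weighted rational approximation error. For common-order FARIMA processes that paper proves $\mathcal E_r^{\mathrm{MIMO}}=O(1/r)$. Its matched laws and allocation rules hold within shift-register classes [1, Section 12]. Its mixing theorems place the effect of a finite-memory filter between the squares of the extreme singular values of its lag-zero coefficient, up to a state overhead [1, Theorems 13.3 and 14.6]. Matched laws for unrestricted predictors of frequency-coupled processes are left open in [1, Section 15].

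Song [2] showed that the defect of scalar fractional noise is $e^{-\Theta(\sqrt r)}$, with different constants in the two exponents; an appendix there treats a multivariate shared-factor model. In scalar approximation theory, root-exponential rates go back to Newman [3]. Orders in integral norms were obtained by Vyacheslavov [4] and Andersson [5], and Stahl [6] found the exact uniform asymptotics for $x^\alpha$. Xue and Zhang [7] obtained exact constants for particular approximants on sectors. Scalar results do not say how the entries of a matrix function can share a prescribed McMillan degree, and this is the main issue here.

We prove the formula in the abstract as Theorem 6.1. The matrix $D$ may be singular, non-normal or non-diagonalizable, and it need not commute with $\Sigma$ or with the filters. The formula yields:

(i) a determinant law for mixing, in place of singular-value bounds;

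(ii) an allocation rule in which the channels receive equal shares to first order, with explicit corrections of order $\sqrt r$;

(iii) the exact loss from separating the channels before predicting them.

Section 3 reduces the problem to one on a strip. Section 4 proves the lower bound by applying potential theory to an exterior power of the analytically continued error. Section 5 constructs approximants whose error has asymptotically equal nonzero singular values.

Several ingredients are borrowed. Comparing errors on different sheets is classical in Gonchar–Stahl theory [8]. Our poles have the tapered density described in [9]. Bessel functions are the usual local model at the end of a cut [10]. Equalizing the singular values of the error is in the spirit of Glover's all-pass construction [11].

## 2. Setting and Main Definitions

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and

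$$\|K\|_2^2:=\frac1{2\pi}\int_{-\pi}^{\pi}\|K(e^{i\theta})\|_F^2\,d\theta .$$

The *degree* of a rational matrix function is its McMillan degree, counting a possible pole at infinity. It is Möbius invariant and subadditive under products. A rational function of $z$ is *stable* if it has no pole in $\overline{\mathbb D}$. Constants may depend on the process.

**Definition 2.1 (Mixing filter).** A *mixing filter* is a $q\times q$ matrix function $G$ such that $G$ and $G^{-1}$ are holomorphic near $\overline{\mathbb D}$. It is *meromorphic* if it extends meromorphically to $\mathbb C$.

**Assumption 2.2 (Coupled fractional regime).** Let $\mathsf B$ be the backshift, and let $(\varepsilon_t)$ be centered i.i.d. vectors in $\mathbb C^q$ with covariance $\Sigma\succ0$. The process is $X_t=H(\mathsf B)\varepsilon_t$, where

$$H(z)=G_1(z)(1-z)^{-D}G_2(z),\qquad H(0)=I,\qquad G_2(1)=I.$$

Here $G_1,G_2$ are mixing filters, $D\ne0$, and every eigenvalue $d$ of $D$ satisfies $|\operatorname{Re}d|<\frac12$.

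The condition $G_2(1)=I$ is a normalization. It is reached by replacing $(G_1,D,G_2)$ with $(G_1M,\,M^{-1}DM,\,M^{-1}G_2)$, where $M=G_2(1)$. Thus the assumption covers both standard forms of vector FARIMA with unequal orders [12].

Fix $\nu$ with $\max|\operatorname{Re}d|<\nu<\frac12$. For $\operatorname{Im}\xi$ in a bounded set,

$$\|e^{\xi D}\|\lesssim e^{\nu|\operatorname{Re}\xi|}.\tag{2.1}$$

Hence $H$ and $H^{-1}$ have entries in the Hardy space $H^2$. So $H$ is outer, $(\varepsilon_t)$ is the innovation sequence, and the full-past risk is $\operatorname{tr}\Sigma$.

**Definition 2.3 (Best $r$-state defect, [1]).** Consider all predictors

$$s_t=As_{t-1}+BX_t,\qquad \widehat X_{t+1}=Cs_t,\qquad s_t\in\mathbb C^r,$$

with $A$ of spectral radius less than one. Set

$$\mathcal E_r=\mathcal E_r^{\mathrm{MIMO}}:=\inf\mathbb E\|X_{t+1}-\widehat X_{t+1}\|^2-\operatorname{tr}\Sigma .$$

By realization theory, the error filters $\Phi=I-zC(I-zA)^{-1}B$ are exactly the stable rational functions of degree at most $r$ with $\Phi(0)=I$. Parseval's identity gives

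$$\mathcal E_r=\inf_\Phi\|(\Phi H-I)\Sigma^{1/2}\|_2^2.\tag{2.2}$$

**Definition 2.4 (Memory rank and memory strength).** Let $\mathcal V:=\operatorname{ran}D$ and $\kappa:=\dim\mathcal V$. For a matrix $K$, let $\operatorname{vol}K:=\|\wedge^\kappa K\|^{1/\kappa}$ be the geometric mean of its $\kappa$ largest singular values. Set

$$\Lambda:=\operatorname{vol}\big(\sin(\pi D)\Sigma^{1/2}\big)^2,\qquad \gamma:=2\sqrt\Lambda,\qquad \psi(r):=32\Lambda\sqrt{\kappa r}\,e^{-2\pi\sqrt{r/\kappa}} .$$

The function $\sin(\pi d)/d$ has no zero on the spectrum of $D$. Hence $\operatorname{ran}\sin(\pi D)=\mathcal V$ and $\Lambda>0$. We shall use $\psi$ in the form

$$\psi(n)=\frac4\pi\,\kappa\gamma^2\,Te^{-T},\qquad n=\frac{\kappa T^2}{4\pi^2}.\tag{2.3}$$

**Lemma 2.5 (Properties of the volume).**

(i) *One has $\operatorname{vol}K\le\|K\|_F/\sqrt\kappa$. If $K(\zeta)$ is holomorphic, then $\log\operatorname{vol}K(\zeta)$ is subharmonic.*

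(ii) *If $\|\Theta\|\le1$, then $|\det\Theta|^{1/\kappa}\operatorname{vol}K\le\operatorname{vol}(\Theta K)\le\operatorname{vol}K$.*

(iii) *For each $\epsilon>0$ there is $C_\epsilon$ such that $|\operatorname{vol}(K+K')-\operatorname{vol}K|\le\epsilon\|K\|+C_\epsilon\|K'\|$.*

(iv) *Let $V:\mathbb C^\kappa\to\mathbb C^q$ be an isometry onto $\mathcal V$. If $\operatorname{ran}K=\mathcal V$, then $\operatorname{vol}(SK)=\det(V^*S^*SV)^{1/(2\kappa)}\operatorname{vol}K$.*

*Proof.* Part (i) follows from the arithmetic–geometric mean inequality and the holomorphy of $\wedge^\kappa K$. For (ii), all singular values of $\wedge^\kappa\Theta$ lie in $[|\det\Theta|,1]$.

For (iii), homogeneity and uniform continuity give $\delta>0$ such that the difference is at most $\epsilon\|K\|$ when $\|K'\|\le\delta\|K\|$. Otherwise it is at most $(1+\delta^{-1})\|K'\|$.

For (iv), write $SK=(SV)(V^*K)$. The $\kappa$th exterior powers of the two factors are a column and a row, so their norms multiply. □

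## 3. Reduction to a Model Problem on a Strip

### 3.1. Removing the mixing filters

Put $f(z):=(1-z)^D$. For stable rational $\Psi$ define

$$\mathcal J(\Psi):=\|G_2^{-1}(\Psi f^{-1}-I)G_2\Sigma^{1/2}\|_2^2,\qquad \mathcal J_n:=\inf_{\deg\Psi\le n}\mathcal J(\Psi).$$

**Proposition 3.1 (Transfer with small state overhead).** *There are nondecreasing integers $k_n=O(\sqrt n)$ such that*

$$\sqrt{\mathcal J_{n+k_n}}\le\sqrt{\mathcal E_n}+Ce^{-2\pi\sqrt n}$$

*and, provided $\mathcal J_n\to0$,*

$$\sqrt{\mathcal E_{n+k_n}}\le(1+o(1))\big(\sqrt{\mathcal J_n}+Ce^{-2\pi\sqrt n}\big).$$

*If $G_1,G_2$ are meromorphic, one may take $k_n=o(\sqrt n)$.*

*Proof.* Let $\epsilon=e^{-2\pi\sqrt n}$, and let $G$ be one of $G_1^{\pm1},G_2^{\pm1}$. Truncating the Taylor series of $(G(z)-G(1))/(1-z)$ gives a stable rational $R$ of degree $O(\log(1/\epsilon))$ with

$$\|R-G\|\le\epsilon|1-z|\quad\text{on }\overline{\mathbb D}.$$

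If $G$ is meromorphic, first subtract the finitely many principal parts in $|z|\le\varrho$. The degree is then at most $C_\varrho+q\log(1/\epsilon)/\log\varrho$. Since $\varrho>1$ is arbitrary, degree $o(\log(1/\epsilon))$ suffices. By (2.1) and $2\nu<1$, both $fG^{-1}Rf^{-1}$ and $fRG^{-1}f^{-1}$ equal $I+O(\epsilon)$ uniformly on the circle.

Let $\Phi$ be nearly optimal in (2.2). Let $R_i$ approximate $G_i$, and put $\Psi=R_2\Phi R_1$. Then

$$G_2^{-1}\Psi f^{-1}G_2=(G_2^{-1}R_2)\,(\Phi H)\,G_2^{-1}\big(fG_1^{-1}R_1f^{-1}\big)G_2 .$$

Since $\|\Phi H\|_2\lesssim1$, this differs from $\Phi H$ by $O(\epsilon)$ in $L^2$. The first inequality follows.

Conversely, let $\Psi$ be nearly optimal. Let $R_i$ approximate $G_i^{-1}$, and put $\Phi_0=R_2\Psi R_1$. The identity $\Phi_0H=R_2(\Psi f^{-1})(fR_1G_1f^{-1})G_2$ gives

$$\|(\Phi_0H-I)\Sigma^{1/2}\|_2\le\sqrt{\mathcal J(\Psi)}+C\epsilon .$$

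In particular $\Phi_0(0)\to I$. The filter $\Phi=\Phi_0(0)^{-1}\Phi_0$ is admissible in (2.2), and

$$\Phi H-I=\Phi_0(0)^{-1}\big(\Phi_0H-\Phi_0(0)\big).$$

The last factor is $\Phi_0H-I$ with its constant term removed. Removing that term does not increase the norm, which proves the second inequality. □

### 3.2. Strip coordinates and monodromy

Write $\zeta=u+iy$ and set

$$z=\coth^2(\zeta/2),\qquad x=\frac{z+1}{z-1}=\cosh\zeta .$$

The line $y=\pi/2$ parametrizes $\mathbb T\setminus\{1\}$. On this line

$$\frac{|d\theta|}{2\pi}=\frac{du}{\pi\cosh u},$$

and $z\to1$ as $u\to\pm\infty$. The function $1/z=\tanh^2(\zeta/2)$ maps the strip $\mathcal S:=\{|y|<\pi/2\}$ two-to-one onto $\mathbb D$.

Slit the strip $|y|<\pi$ along the nonpositive imaginary axis. On the slit strip, let $\ell(\zeta)$ be the branch of $\log(-i\sinh(\zeta/2))$ that is real on $i(0,\pi)$. Then

$$f(\zeta):=e^{-2\ell(\zeta)D}$$

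equals $(1-z)^D$ for $y>0$, and it continues that function to $y\le0$ on each side of the slit. Moreover,

$$\ell(-\zeta)=\ell(\zeta)\pm i\pi\quad(\pm u>0),\qquad 2\ell(\zeta)=|u|+O(1)\quad(|\zeta|\ge\pi/4).\tag{3.1}$$

For a rational $\Psi$, define the continued error

$$E(\zeta):=\big(\Psi(z(\zeta))f(\zeta)^{-1}-I\big)\Sigma^{1/2}.$$

**Lemma 3.2 (Monodromy identity).** *Let $U_\pm:=\Sigma^{-1/2}e^{\mp2\pi iD}\Sigma^{1/2}$ and $J_\pm:=(e^{\mp2\pi iD}-I)\Sigma^{1/2}$. Then*

$$E(\zeta)=E(-\zeta)U_\pm+J_\pm\qquad(\pm u>0).$$

*Moreover $\operatorname{ran}J_\pm=\mathcal V$, and $\gamma_\pm:=\operatorname{vol}J_\pm$ satisfy $\gamma_+\gamma_-=\gamma^2$.*

*Proof.* The function $\Psi(z(\zeta))$ is even, and $f(\zeta)^{-1}=f(-\zeta)^{-1}e^{\mp2\pi iD}$ by (3.1). This gives the identity. Next,

$$J_\pm=\mp i\,e^{\mp i\pi D}\cdot2\sin(\pi D)\Sigma^{1/2}.\tag{3.2}$$

The operators $e^{\mp i\pi D}$ preserve $\mathcal V$ and are mutually inverse there. Lemma 2.5(iv) gives the product formula. □

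## 4. Exterior-Power Lower Bounds

If the error is small on the upper edge of $\mathcal S$, then Lemma 3.2 forces it to be close to $J_\pm$ on the lower edge. We count the poles needed for this transition.

### 4.1. Clearing the poles

**Theorem 4.1 (Imported Blaschke–Potapov factorization; see [13, Chapter 2]).** *Let $\Psi$ be a rational $q\times q$ function of $\lambda$, of degree at most $n$, with all poles in $|\lambda|<1$. There is a rational $\Theta_0$, holomorphic on $\overline{\mathbb D}$ and unitary on $\mathbb T$, such that $\Theta_0\Psi$ is holomorphic on $\overline{\mathbb D}$ and $\det\Theta_0$ is a Blaschke product of degree at most $n$.*

Throughout this section $T=2\pi\sqrt{n/\kappa}$, and $\Psi$ is stable with $\deg\Psi\le n$ and $\mathcal J(\Psi)\le\psi(n)$. Fix $\eta\in(0,1/(12q))$. Constants and $o(1)$ terms may depend on $\eta$, but not on $\Psi$.

Apply Theorem 4.1 with $\lambda=1/z=\tanh^2(\zeta/2)$, and set

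$$k:=\lceil\eta T\rceil,\qquad\Theta:=\lambda^k\Theta_0,\qquad\omega(\zeta):=\frac1{2\cosh(\zeta/2)},\qquad F:=e^{T/2}\,\omega\,\Theta E .$$

The function $\Theta$ is even in $\zeta$, contractive in $\mathcal S$, and unitary on $\partial\mathcal S$. The function $F$ is holomorphic on $\Omega:=\mathcal S\setminus i(-\pi/2,0]$ and tends to zero as $|u|\to\infty$. Lemma 3.2 gives

$$F(\zeta)=F(-\zeta)U_\pm+e^{T/2}\omega\,\Theta J_\pm\qquad(\pm u>0).\tag{4.1}$$

Put $a(u):=\|F(u+i\pi/2)\|_F$. On $\partial\mathcal S$ we have $|\omega|^2=1/(2\cosh u)$. Hence (2.3) and $G_2(1)=I$ yield

$$\int_{\mathbb R}a^2\lesssim T,\qquad \mathcal J(\Psi)\ge(1-o(1))\,\frac2\pi\,e^{-T}\int_{|u|\ge\sqrt T}a^2 .\tag{4.2}$$

We use three bounded nonnegative harmonic functions on $\mathcal S$, with the following boundary values:

| | $y=\pi/2$ | $y=-\pi/2$ |
|---|---|---|
| $h$ | $0$ | $\frac12(T-\lvert u\rvert)_+$ |
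| $p$ | $\log(1+a(u))$ | $\log(1+a(-u))$ |
| $\mathcal Pa$ | $a(u)$ | $a(-u)$ |

Then $p(-\zeta)=p(\zeta)$, and $h$ is even in $u$. Jensen's inequality gives $e^p\le1+\mathcal Pa$. By (4.2), $\mathcal Pa$ has $L^2$ norm $O(\sqrt T)$ on every horizontal line. Since the data of $h$ are Lipschitz,

$$h(u+iy)=\tfrac12\,\vartheta(y)(T-|u|)_++O(1),\qquad\vartheta(y):=\tfrac12-\tfrac y\pi .\tag{4.3}$$

### 4.2. A majorant on the slit strip

**Lemma 4.2 (A priori bound).** *For large $T$, one has $\|F\|\lesssim e^{h+p}$ on $\Omega$.*

*Proof.* We first treat the tip of the slit. Both $\Psi f^{-1}$ and $f$ are bounded in $L^2(\mathbb T)$, so $\Theta_0\Psi$ is bounded in $L^1(\mathbb T)$. By Cauchy's formula it is bounded for $|\zeta|\le1$. On that set $\|f^{-1}\|\lesssim|\zeta|^{-1}$ and $|\lambda|\le|\zeta|^2$. Thus $\|F\|\lesssim e^{T/2}|\zeta|^{2k-1}$, and in particular

$$\|F\|\lesssim1\quad\text{for }|\zeta|\le\delta:=e^{-1/\eta}.$$

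Let $\mu:=\sup_\Omega\|F\|e^{-h-p}$. This is finite, and we may assume $\mu\ge1$. On the upper edge, $\|F\|\le e^{h+p}$ by definition. On the lower edge, $\|F\|\lesssim e^{h+p}$ by (4.1). It remains to consider the rest of the slit.

Let $W:=e^{T/2}\omega\Theta V$, with $V$ as in Lemma 2.5(iv). It is bounded and holomorphic on all of $\mathcal S$. Since $\operatorname{ran}J_\pm=\mathcal V$, its norm is comparable to that of the last term in (4.1). On the real axis, (4.1) therefore gives $\|W\|\lesssim\mu e^{h+p}$. On the lower edge, $\|W\|\le e^h$. The three-lines inequality for $\log\|W\|-h-p$ gives

$$\|W\|\lesssim\mu^{1-2|y|/\pi}e^{h+p}\qquad(-\pi/2\le y\le0).$$

Now take $\zeta=-it$ with $\delta\le t\le\pi/2$, on either side of the slit. By (4.3), $h(-\zeta)-h(\zeta)\le-\delta T/\pi+O(1)$. Hence (4.1) gives

$$\|F(\zeta)\|\lesssim\big(\mu e^{-\delta T/\pi}+\mu^{1-2\delta/\pi}\big)e^{h(\zeta)+p(\zeta)} .$$

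The maximum principle for $\log\|F\|-h-p$ on $\Omega$ now yields

$$\mu\le C\big(1+\mu e^{-\delta T/\pi}+\mu^{1-2\delta/\pi}\big).$$

For large $T$ the middle term can be absorbed on the left, and $\mu\lesssim1$ follows. □

The next lemma shows that the slit has no first-order effect on horizontal averages.

**Lemma 4.3 (Averaging across the slit).** *Let $v\ge0$ be subharmonic on each half-strip $\mathcal S\cap\{\pm u>0\}$ and continuous up to its horizontal sides. Suppose that $v\le M:=C(1+\mathcal Pa)$. Then*

$$\int_{-T}^Tv(u-\tfrac{i\pi}4)\,du\le\frac14\int_{-T}^Tv(u+\tfrac{i\pi}2)\,du+\frac34\int_{-T}^Tv(u-\tfrac{i\pi}2)\,du+O(\sqrt T).$$

*Proof.* Let $\varphi_\pm$ be the Poisson kernels of the edges $y=\pm\pi/2$, seen from height $-\pi/4$. They are even and $O(e^{-|u|})$, with masses $\frac14$ and $\frac34$. Write $v_\pm,M_\pm$ for the boundary values on these edges.

On the right half-strip, $M-v$ is nonnegative and superharmonic. It therefore dominates the half-strip Poisson integral of its values on the horizontal sides. By reflection, the kernels of that integral are $\varphi_\pm(u-t)-\varphi_\pm(u+t)$. Subtracting this inequality from the full-strip Poisson formula for $M$ gives, for $u>0$,

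$$v(u-\tfrac{i\pi}4)\le\sum_\pm\int_0^\infty\Big[\varphi_\pm(u-t)v_\pm(t)+\varphi_\pm(u+t)\big(M_\pm(t)+M_\pm(-t)\big)\Big]dt .$$

Integrate over $0<u<T$. By Cauchy–Schwarz and (4.2), the second term contributes $O(\sqrt T)$. The part $t>T$ of the first term contributes at most

$$C\sum_\pm\int_T^\infty e^{T-t}M_\pm(t)\,dt=O(\sqrt T).$$

The part $t\le T$ is bounded using the masses of $\varphi_\pm$. The left half-strip is treated in the same way. □

### 4.3. The sharp lower bound

**Theorem 4.4 (Model lower bound).** *One has $\mathcal J_n\ge(1-o(1))\psi(n)$.*

*Proof.* It suffices to consider $\Psi$ as above. For $\pm u>0$ define

$$v(\zeta):=\gamma_\pm^{-\vartheta(y)}\,\gamma^{\vartheta(y)-1}\operatorname{vol}\big(e^{-h(\zeta)}F(\zeta)\big).$$

By Lemmas 2.5(i) and 4.2, this function satisfies the hypotheses of Lemma 4.3. On the upper edge,

$$v\le\frac a{\gamma\sqrt\kappa}.\tag{4.4}$$

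Define $v_0$ in the same way, with $F$ replaced by $e^{T/2}\omega\Theta J_\pm$. On the segments $|u|\le T$ of the lines $y=-\pi/4$ and $y=-\pi/2$, Lemma 4.2 and (4.3) give

$$e^{-h(\zeta)}\|F(-\zeta)\|\lesssim e^{-(T-|u|)/4}(1+\mathcal Pa),\qquad e^{-h(\zeta)}\|F(\zeta)\|\lesssim1+\mathcal Pa .$$

These two bounds have integrals $O(\sqrt T)$ and $O(T)$. By (4.1) and Lemma 2.5(iii),

$$\int_{-T}^T|v-v_0|\,du=o(T)\quad\text{on both segments}.\tag{4.5}$$

On the lower edge, $e^{T/2-h}|\omega|\le1$, so

$$v_0\le1 .\tag{4.6}$$

On the line $y=-\pi/4$, Lemma 2.5(ii) gives

$$\log v_0\ge\frac14\log\frac{\gamma_\pm}\gamma+\Big(\frac T2+\log|\omega|\Big)-h+\frac1\kappa\log|\det\Theta| .\tag{4.7}$$

We average the four terms over $|u|\le T$. The first has mean zero, because $\gamma_+\gamma_-=\gamma^2$. The second has mean $T/4+o(1)$, because $\log|\omega|=-|u|/2+O(e^{-|u|})$. The integral of $h$ over the whole line is $\frac34\cdot\frac12T^2$, so its mean over $|u|\le T$ is at most $3T/16$.

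For the last term, let $g$ be the Green function of $\mathcal S$. Integration in $u$ reduces it to the Green function of an interval:

$$\int_{\mathbb R}g(u+iy,\zeta_0)\,du=2\big(\tfrac\pi2+\min(y,y_0)\big)\big(\tfrac\pi2-\max(y,y_0)\big)\le2\big(\tfrac\pi2+y\big)\big(\tfrac\pi2-y_0\big),$$

where $y_0=\operatorname{Im}\zeta_0$. Now $-\log|\det\Theta|$ is a sum of at most $n+qk$ pairs $g(\cdot,\zeta_0)+g(\cdot,-\zeta_0)$. At $y=-\pi/4$, each pair has integral at most $\pi^2/2$. The last term of (4.7) thus has mean at least

$$-\frac{\pi^2(n+qk)}{4\kappa T}\ge-\frac T{16}-3q\eta-o(1).$$

The terms of order $T$ cancel, since $\frac14-\frac3{16}-\frac1{16}=0$. As $v_0\ge1+\log v_0$, the mean of $v_0$ on this segment is at least $1-3q\eta-o(1)$.

Insert this and (4.4)–(4.6) into Lemma 4.3. We obtain

$$\int_{-T}^Ta\ge2T\gamma\sqrt\kappa\,\big(1-12q\eta-o(1)\big).$$

The range $|u|\le\sqrt T$ contributes $O(T^{3/4})$ by (4.2). Cauchy–Schwarz on the remaining range gives

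$$\int_{|u|\ge\sqrt T}a^2\ge2T\kappa\gamma^2\big(1-12q\eta-o(1)\big)^2 .$$

By (4.2) and (2.3), $\liminf\mathcal J_n/\psi(n)\ge(1-12q\eta)^2$. Let $\eta\downarrow0$. □

## 5. Matrix Bessel Approximants and the Matching Upper Bound

To attain (4.4), the error must have $\kappa$ equal singular values. This is needed at both ends of the strip, although $J_+J_+^*$ and $J_-J_-^*$ need not commute. We arrange it with a matrix factor that adds only a bounded amount to the degree.

Let $D_0$ be the restriction of $D$ to $\mathcal V$, and put $\rho(\zeta):=-i\tanh(\zeta/2)$. For $0<y<\pi$ we have $\operatorname{Re}\rho>0$, and we use principal powers. Thus $\rho^{D_0}\to e^{\mp i\pi D_0/2}$ as $u\to\pm\infty$.

### 5.1. Equalizing the singular values

**Lemma 5.1 (Equalizing factor).** *There is a holomorphic function $N:\{|y|\le3\pi/4\}\to\mathrm{GL}(\mathcal V)$, with $N$ and $N^{-1}$ bounded, such that:*

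(i) *a continuous branch of $\arg\det N$ takes values at $u+iy$ and $-u+iy$ that differ by $O(1)$;*

(ii) *on the line $y=\pi/2$, as $|u|\to\infty$,*

$$\big\|\rho^{-D_0}N(-\zeta)^{-1}N(\zeta)\rho^{D_0}\cdot2\sin(\pi D)\Sigma^{1/2}\big\|_F^2\to\kappa\gamma^2;$$

(iii) *if $D$ and $\Sigma$ are real, then $N(-\bar\zeta)=\overline{N(\zeta)}$.*

*Proof.* Define Hermitian operators on $\mathcal V$ by $e^{2\pi A_\pm}=\gamma^{-2}J_\pm J_\pm^*$. Lemma 3.2 gives $\operatorname{tr}A_++\operatorname{tr}A_-=0$. With $\chi(\zeta):=(1+e^{-\zeta})^{-1}$, put

$$N_\pm(\zeta):=\exp\big(i\chi(\pm\zeta)(\zeta+\tfrac{i\pi}2)A_\pm\big)\exp\big(\mp\tfrac{i\pi}2\chi(\pm\zeta)D_0\big).$$

The scalars $\chi(\pm\zeta)(\zeta+i\pi/2)$ have bounded imaginary parts, so $N_\pm$ and their inverses are bounded. Also $N_\pm\to I$ as $u\to\mp\infty$. Hence, for a large fixed $u_0$,

$$N(\zeta):=N_+(\zeta-u_0)+N_-(\zeta+u_0)-I$$

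is bounded with bounded inverse. As $u\to\pm\infty$,

$$N(\zeta)=\exp\big(i(\zeta\mp u_0+\tfrac{i\pi}2)A_\pm\big)e^{\mp i\pi D_0/2}+o(1).$$

Therefore $\arg\det N=|u|\operatorname{tr}A_++O(1)$, which proves (i).

Let $y=\pi/2$ and $u\to\pm\infty$. Up to $o(1)$, the operator $N(-\zeta)\rho^{D_0}$ is unitary, and $N(\zeta)\rho^{D_0}$ is a unitary operator times $e^{-\pi A_\pm}e^{\mp i\pi D_0}$. By (3.2), the matrix in (ii) is then a unitary operator times $e^{-\pi A_\pm}J_\pm$, up to $o(1)$. This last matrix has $\kappa$ nonzero singular values, all equal to $\gamma$. This proves (ii).

In the real case $A_-=\overline{A_+}$, so $N_-(-\bar\zeta)=\overline{N_+(\zeta)}$. This proves (iii). □

### 5.2. An exact meromorphic approximant

**Theorem 5.2 (Imported Bessel formulas; [14, §§10.25, 10.27, 10.40]).** *The function $w^{-s}I_s(w)$ is entire in $(s,w)$ and even in $w$. The function $K_s(w)$ is entire in $s$, and $I_{-s}-I_s=\frac2\pi\sin(\pi s)K_s$. As $|w|\to\infty$ with $|\arg w|\le3\pi/4$, uniformly for $s$ in compact sets,*

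$$\sqrt{2\pi w}\,I_s(w)=e^w\big(1+O(|w|^{-1})\big)+O(|e^{-w}|),\qquad\sqrt{2w/\pi}\,K_s(w)=e^{-w}\big(1+O(|w|^{-1})\big).$$

Let $T$ be a large real parameter, and let $\mathcal R:=\{|u|\le T,\ |y|\le3\pi/4\}$. On $\mathcal R$ set

$$w(\zeta):=-\frac{i\zeta}{2\pi}\Big(T-\frac\zeta2\tanh\frac\zeta2\Big).$$

Direct calculation gives

$$\operatorname{Re}w=\frac{y(T-|u|)}{2\pi}+O\big((1+u^2)e^{-|u|}\big),\qquad\operatorname{Im}w=-\frac{u(2T-|u|)}{4\pi}+O(1).\tag{5.1}$$

The bracket in the definition of $w$ has real part at least $T/2-O(1)$ and bounded imaginary part. Hence $|w|\asymp T|\zeta|$, and $|\arg w|\le\pi/2+O(1/T)$ for $y\ge0$. The function $m:=w/\rho$ is even, holomorphic and zero-free on $\mathcal R$, with $m(0)>0$. All its powers are therefore even and holomorphic, and $\log w=\log m+\log\rho$ for $y>0$.

For $d\in\mathbb C$ and $y\ge0$, $\zeta\ne0$, define

$$\begin{aligned}\alpha_1(d)&=\sqrt{2\pi w}\,\rho^{d-1/2}I_d(w),&\qquad\beta_1(d)&=\sqrt{2\pi w}\,\rho^{d-1/2}I_{-d}(w),\\ \alpha_2(d)&=\sqrt{2\pi w}\,\rho^{d+1/2}I_{d-1}(w),&\beta_2(d)&=\sqrt{2\pi w}\,\rho^{d+1/2}I_{1-d}(w).\end{aligned}$$

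Up to factors that are even and entire in $w$, the functions $\alpha_1,\alpha_2,\beta_1,\beta_2$ are respectively

$$m^{d+1/2}\rho^{2d},\qquad m^{d-1/2}\rho^{2d},\qquad m^{1/2-d},\qquad m^{3/2-d}\rho^2 .$$

Also $\rho^{2d}e^{-2d\ell}=\cosh(\zeta/2)^{-2d}$. Consequently,

$$\beta_j(d)\ \text{ and }\ \alpha_j(d)e^{-2d\ell}\ \text{ extend to even holomorphic functions on }\mathcal R.\tag{5.2}$$

The connection formula in Theorem 5.2 gives

$$\begin{aligned}\alpha_1-\beta_1&=-2\sin(\pi d)\,\rho^{d-1/2}\sqrt{2w/\pi}\,K_d(w),\\ \alpha_2-\beta_2&=2\sin(\pi d)\,\rho^{d+1/2}\sqrt{2w/\pi}\,K_{1-d}(w).\end{aligned}\tag{5.3}$$

All these functions are entire in $d$, so we may substitute $D$ or $D_0$. Estimates that are uniform on a contour around the spectrum pass to the matrix functions by Cauchy's formula.

Introduce the bounded even holomorphic functions

$$N_1(\zeta):=\frac{N(\zeta)+N(-\zeta)}2,\qquad N_2(\zeta):=\frac{N(-\zeta)-N(\zeta)}{2\rho(\zeta)}.$$

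They satisfy $N_1+\rho N_2=N(-\zeta)$ and $N_1-\rho N_2=N(\zeta)$. Define

$$P:=\sum_{j=1}^2N_j\,\beta_j(D_0),\qquad Z:=\sum_{j=1}^2N_j\,(\alpha_j-\beta_j)(D),\qquad\widetilde\Psi:=(I+P^{-1}Z)f .$$

Here $P$ acts on $\mathcal V$, and $Z$ maps $\mathbb C^q$ into $\mathcal V$ by (5.3). Since $f-I$ also maps into $\mathcal V$,

$$P(\widetilde\Psi-I)=\sum_{j=1}^2N_j\big(\alpha_j(D)f-\beta_j(D)\big).\tag{5.4}$$

By (5.2), both $P$ and the right side of (5.4) are even and holomorphic on $\mathcal R$. They are therefore holomorphic functions of $x=\cosh\zeta$.

For $y\ge0$ and $|\zeta|\ge\pi/4$, Theorem 5.2 and (5.3) give

$$\begin{aligned}P&=e^w\big[N(-\zeta)\rho^{D_0-1/2}+O(T^{-1}+|e^{-2w}|)\big],\\ Z&=-e^{-w}\big[N(\zeta)\rho^{D_0-1/2}+O(T^{-1})\big]\,2\sin(\pi D).\end{aligned}\tag{5.5}$$

By (5.1), we can fix a constant $c$ so large that, for large $T$,

$$P=e^wN(-\zeta)\rho^{D_0-1/2}(I+\Xi),\qquad\|\Xi\|\le\tfrac12,\tag{5.6}$$

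whenever $|u|\le T-c$ and $\pi/4\le y\le3\pi/4$. In particular $\det P\not\equiv0$, so $\widetilde\Psi$ is a meromorphic function of $x$. On the same region,

$$P^{-1}Z=-e^{-2w}\big[\rho^{-D_0}N(-\zeta)^{-1}N(\zeta)\rho^{D_0}\cdot2\sin(\pi D)+O(T^{-1}+|e^{-2w}|)\big].\tag{5.7}$$

### 5.3. Counting the poles

**Lemma 5.3 (Pole count).** *For large $T$ there is $T'\in[T-c-2,T-c-1]$ with the following properties. Let $Q:=\{|u|<T',\ |y|<3\pi/4\}$, and let $\Gamma$ be the upper half of $\partial Q$, oriented from $T'$ to $-T'$.*

(i) *On $\Gamma$, the operator $P$ is invertible and $\|P^{-1}Z\|\lesssim e^{-3(T-|u|)/4}$.*

(ii) *As a function of $x$, $\det P$ has $\kappa T^2/(4\pi^2)+O(1)$ zeros in $\cosh Q$. All of them have $\operatorname{Re}x>0$.*

*Proof.* Consider the functions $\zeta\mapsto\det P(T-c+\zeta)$ on the box $-3<u<0$, $|y|<3\pi/4$. They are uniformly bounded, by (5.1), (5.5) and evenness. Their moduli are bounded below for $|y|\ge\pi/4$, by (5.6) and evenness.

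Every sequence $T\to\infty$ thus has a subsequence along which they converge locally uniformly to a holomorphic function that is not identically zero. Such a limit has a zero-free vertical segment $|y|\le\pi/4$ with $-2\le u\le-1$. Arguing by contradiction, we can therefore choose $T'$ so that $|\det P|\gtrsim1$ on the side $u=T'$, uniformly in $T$. By evenness the same holds on $u=-T'$. Hence $P^{-1}Z$ is bounded on the vertical parts of $\Gamma$. On the horizontal part, (i) follows from (5.1) and (5.7).

The curve $\cosh\Gamma$ is the positively oriented boundary of the Jordan domain $\cosh Q$. On the two pieces of $\Gamma$ with $y\le\pi/4$, the argument of $\det P$ changes by $O(1)$, by Cauchy's estimates and the lower bound just proved. On the rest of $\Gamma$, (5.6) and Lemma 5.1(i) show that the change equals that of $\kappa\operatorname{Im}w$, up to $O(1)$. By (5.1) this is $\kappa T^2/(2\pi)+O(1)$. The argument principle gives the count.

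Finally, (5.6) and evenness confine the zeros to $|y|<\pi/4$, where $\operatorname{Re}\cosh\zeta>0$. □

### 5.4. The rational approximant

**Theorem 5.4 (Model upper bound).** *One has $\mathcal J_n\le(1+o(1))\psi(n)$. If $D$ and $\Sigma$ are real, the approximants can be chosen real.*

*Proof.* Let $\Pi(x)$ be the sum of the principal parts of $\widetilde\Psi$ in $\cosh Q$, and set

$$\Psi:=I+\Pi(x)-\Pi(-1).$$

By (5.4) and the local Smith form of $P$, the McMillan degree of each principal part is at most the order of the corresponding zero of $\det P$. Lemma 5.3(ii) therefore shows that $\Psi$ is stable as a function of $z$, and

$$\deg\Psi\le\frac{\kappa T^2}{4\pi^2}+O(1).\tag{5.8}$$

In the real case, $\zeta\mapsto-\bar\zeta$ conjugates each of $x,\rho,w,f,N$, so $\Psi$ is real.

We compare $\Psi$ with $\widetilde\Psi$ at $\zeta=u+i\pi/2$, where $|u|\ne T'$. The Cauchy kernel in $x$, normalized at $x=-1$ (that is, at $z=0$), becomes

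$$\mathcal C(\zeta,\tau):=\frac1{2\pi i}\Big(\frac{\sinh\tau}{\cosh\tau-\cosh\zeta}-\frac{\sinh\tau}{\cosh\tau+1}\Big)=\frac{(1+\cosh\zeta)\tanh(\tau/2)}{2\pi i\,(\cosh\tau-\cosh\zeta)} .$$

Apply Cauchy's formula in $\cosh Q$, in the upper half of $Q$, and in the slit plane $x\notin[1,\infty)$. This gives, respectively,

$$\int_\Gamma\widetilde\Psi\,\mathcal C\,d\tau=\mathbb 1_Q\widetilde\Psi-\Psi+I,\qquad\Big(\int_\Gamma+\int_{-T'}^{T'}\Big)f\,\mathcal C\,d\tau=\mathbb 1_Qf,\qquad\int_{\mathbb R}f\,\mathcal C\,d\tau=f-I,$$

with the right sides evaluated at $\zeta$. The points $\tau=0$ and $\tau=\pm\infty$ contribute nothing, by (2.1). Combining the three identities yields

$$\Psi f^{-1}-I=\mathbb 1_QP^{-1}Z-R,\tag{5.9}$$

where

$$R(\zeta):=\int_\Gamma(P^{-1}Z)(\tau)f(\tau)f(\zeta)^{-1}\mathcal C\,d\tau+\int_{\mathbb R\setminus[-T',T']}f(\tau)f(\zeta)^{-1}\mathcal C\,d\tau .$$

To estimate $R$, write $t=\operatorname{Re}\tau$ and $\sigma=|t|-|u|$. By (2.1) and (3.1), $\|f(\tau)f(\zeta)^{-1}\|\lesssim e^{\nu|\sigma|}$. The factorization

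$$\cosh\tau-\cosh\zeta=2\sinh\tfrac{\tau+\zeta}2\,\sinh\tfrac{\tau-\zeta}2$$

gives $|\mathcal C|\lesssim e^{-\max(\sigma,0)}/\min(1,|\tau-\zeta|)$. Hence

$$e^{-|u|/2}\,\|f(\tau)f(\zeta)^{-1}\|\,|\mathcal C(\zeta,\tau)|\lesssim e^{-|t|/2}\,\frac{e^{-(1/2-\nu)|\sigma|}}{\min(1,|\tau-\zeta|)} .$$

The last fraction has $L^2(du)$ norm $\lesssim|\operatorname{Im}\tau-\pi/2|^{-1/2}$. This is bounded on the horizontal contours and integrable on the vertical ones. Minkowski's inequality and Lemma 5.3(i) give

$$\Big(\int_{\mathbb R}\frac{\|R\|^2\,du}{\cosh u}\Big)^{1/2}\lesssim\int_{-T'}^{T'}e^{-|t|/2-3(T-|t|)/4}\,dt+e^{-T/2}+\int_{|t|>T'}e^{-|t|/2}\,dt\lesssim e^{-T/2}.\tag{5.10}$$

For the main term of (5.9), consider on $|u|<T'$, $y=\pi/2$ the function

$$\frac{e^T}{\pi\cosh u}\,\big\|G_2^{-1}P^{-1}Z\,G_2\Sigma^{1/2}\big\|_F^2 .$$

By (5.1) and (5.7) it is uniformly bounded. By Lemma 5.1(ii) and $G_2(1)=I$, it tends to $2\kappa\gamma^2/\pi$ as $\min(|u|,T-|u|)\to\infty$. Its integral is therefore $(4\kappa\gamma^2/\pi+o(1))T$. Together with (5.9) and (5.10), this gives

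$$\mathcal J(\Psi)=(1+o(1))\,\frac4\pi\,\kappa\gamma^2\,Te^{-T}.$$

Given $n$, take $T=2\pi\sqrt{(n-n_0)/\kappa}$, where the constant $n_0$ absorbs the $O(1)$ in (5.8). Then $\deg\Psi\le n$, and (2.3) completes the proof. □

## 6. The Exact State-Dimension Law

**Theorem 6.1 (Exact MIMO state-dimension law).** *Let Assumption 2.2 hold.*

(i) *If $G_1$ and $G_2$ are meromorphic, then*

$$\boxed{\ \mathcal E_r^{\mathrm{MIMO}}\sim32\,\Lambda\,\sqrt{\kappa r}\;e^{-2\pi\sqrt{r/\kappa}}\qquad(r\to\infty).\ }$$

(ii) *For arbitrary mixing filters, $\mathcal E_r^{\mathrm{MIMO}}\asymp\sqrt r\,e^{-2\pi\sqrt{r/\kappa}}$.*

*If $D$, $\Sigma$ and the Taylor coefficients of $G_1,G_2$ are real, both statements also hold for real predictors.*

*Proof.* Theorems 4.4 and 5.4 give $\mathcal J_n\sim\psi(n)$. Also $e^{-2\pi\sqrt n}=o(\sqrt{\psi(n)})$. Apply the first inequality of Proposition 3.1 with $n=r$ and the second with $n=r-k_r$. Since $\mathcal E_r$ is nonincreasing,

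$$(1-o(1))\,\psi(r+k_r)\le\mathcal E_r\le(1+o(1))\,\psi(r-k_r).$$

If $k_r=o(\sqrt r)$, then $\psi(r\pm k_r)\sim\psi(r)$. If $k_r=O(\sqrt r)$, then $\psi(r\pm k_r)\asymp\psi(r)$. For real data, the constructions in Proposition 3.1 and Theorem 5.4 give real rational functions, and these have real minimal realizations. □

**Corollary 6.2 (States needed for a given tolerance).** *In case (i), the least $r$ with $\mathcal E_r\le\epsilon$ is*

$$\frac\kappa{4\pi^2}\Big(\log\frac1\epsilon+\log\log\frac1\epsilon+\log\frac{16\kappa\Lambda}\pi+o(1)\Big)^2\qquad(\epsilon\downarrow0).$$

*Proof.* Solve $(1+o(1))\frac{16}\pi\kappa\Lambda Te^{-T}=\epsilon$ for $T$, and use (2.3). □

**Remark 6.3.** If $D$ is invertible with eigenvalues $d_1,\dots,d_q$, then

$$\Lambda=\Big(\det\Sigma\,\prod_{i=1}^q|\sin\pi d_i|^2\Big)^{1/q}.$$

The eigenvectors of $D$ and the two meromorphic filters then disappear from the law. In general the exponent depends only on the rank of $D$, and the sizes of the fractional orders affect only the prefactor.

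## 7. Channel Mixing and Memory Allocation

### 7.1. Frequency-dependent mixing

**Corollary 7.1 (Determinant law).** *Let $Y$ satisfy the hypotheses of Theorem 6.1(i), and let $V$ be an isometry onto its space $\mathcal V$. Let $S$ be a meromorphic mixing filter, and put $S_0=S(0)$ and $X_t=S(\mathsf B)Y_t$. Then*

$$\lim_{r\to\infty}\frac{\mathcal E_r^{\mathrm{MIMO}}(X)}{\mathcal E_r^{\mathrm{MIMO}}(Y)}=\det(V^*S_0^*S_0V)^{1/\kappa}.$$

*If $\kappa=q$, the limit is $|\det S_0|^{2/q}$.*

*Proof.* The process $X$ satisfies Assumption 2.2 with filters $SG_1S_0^{-1}$ and $S_0G_2S_0^{-1}$, exponent $S_0DS_0^{-1}$, and innovation covariance $S_0\Sigma S_0^*$. Its memory rank is $\kappa$, and its memory strength is $\operatorname{vol}(S_0\sin(\pi D)\Sigma^{1/2})^2$. Apply Lemma 2.5(iv) and Theorem 6.1. □

**Remark 7.2.** For these processes, Corollary 7.1 identifies the exact factor inside the interval $[s_{\min}(S_0)^2,s_{\max}(S_0)^2]$ given by [1, Theorems 13.3 and 14.6]. Neither $S$ nor its inverse needs to have finite memory.

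### 7.2. Heterogeneous channels

Let $Y$ have $q$ independent causal invertible FARIMA channels, with orders $d_i\in(-\frac12,\frac12)\setminus\{0\}$ and innovation variances $\sigma_i^2$. Let $X_t=SY_t$, where $S$ is a constant invertible matrix with columns $S^{(1)},\dots,S^{(q)}$.

A *channelwise predictor* has the form $S\widehat Y$, where the $i$th entry of $\widehat Y$ is an arbitrary stable $r_i$-state predictor of channel $i$ from its own past. Let $\mathcal D_r$ be the least defect of such predictors subject to $\sum_i r_i=r$. This class contains the mixed diagonal class of [1, Section 13.3].

**Corollary 7.3 (Allocation rule and Hadamard gap).** *Put $c_i:=\|S^{(i)}\|^2\sigma_i^2\sin^2\pi d_i$ and $\bar c:=(c_1\cdots c_q)^{1/q}$.*

(i) *An allocation is asymptotically optimal among channelwise predictors if and only if*

$$r_i=\frac rq+\frac1\pi\sqrt{\frac rq}\,\log\frac{c_i}{\bar c}+o(\sqrt r),\qquad i=1,\dots,q.$$

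(ii) *One has*

$$\lim_{r\to\infty}\frac{\mathcal D_r}{\mathcal E_r^{\mathrm{MIMO}}(X)}=\left(\frac{\prod_i\|S^{(i)}\|}{|\det S|}\right)^{2/q}.$$

*In particular, channelwise prediction is asymptotically optimal among all $r$-state predictors exactly when the columns of $S$ are orthogonal.*

*Proof.* By independence, the best defect for a given allocation is $\sum_i\|S^{(i)}\|^2\mathcal E_{r_i}(Y^{(i)})$. Write $r_i=r/q+t_i\sqrt{r/q}$, so that $\sum_i t_i=0$. For bounded $t_i$, Theorem 6.1 applied to each channel shows that this defect is

$$(1+o(1))\,32\sqrt{r/q}\;e^{-2\pi\sqrt{r/q}}\sum_{i=1}^qc_ie^{-\pi t_i}.$$

If the $t_i$ are unbounded, then some $t_i\to-\infty$ along a subsequence. By monotonicity in $r_i$, the defect divided by $\sqrt r\,e^{-2\pi\sqrt{r/q}}$ then tends to infinity along it. So only bounded $t_i$ matter.

On the hyperplane $\sum_i t_i=0$, the sum $\sum_ic_ie^{-\pi t_i}$ has minimum $q\bar c$, attained only at $t_i=\pi^{-1}\log(c_i/\bar c)$. This proves (i) and gives

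$$\mathcal D_r\sim32\,\bar c\,\sqrt{qr}\,e^{-2\pi\sqrt{r/q}}.$$

By Remark 6.3, the memory strength of $X$ is $\big(|\det S|^2\prod_i\sigma_i^2\sin^2\pi d_i\big)^{1/q}$. This proves (ii). The last assertion is the equality case of Hadamard's inequality. □

**Remark 7.4 (Interpretation).** For diagonal shift registers, [1, Corollary 12.7] assigns channel $i$ a share proportional to $|d_i|\sigma_i$. With free poles, every fractional channel receives the same share to first order, however weak it is. Under oblique mixing, no allocation attains the optimum, even though the unmixed channels are independent: an optimal predictor has to share states between them.

## 8. Remaining Technical Targets

The results above concern linear time-invariant predictors and a single singular frequency. We leave three problems open:

(1) the exact matrix constant when fractional singularities occur at several frequencies;

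(2) the constant in Theorem 6.1(ii), where non-polar singularities of the filters may cost on the order of $\sqrt r$ further states;

(3) a rate of convergence in Theorem 6.1(i).

## References

[1] *State-dimension laws for prediction Hankel geometry of finite-memory predictors*, preprint.

[2] Y. Song, *The cost of long memory: State, context, and stability complexity in sequence models*, arXiv:2610.08816, 2026.

[3] D. J. Newman, *Rational approximation to $|x|$*, Michigan Mathematical Journal 11 (1964), 11–14.

[4] N. S. Vyacheslavov, *On the approximation of $x^\alpha$ by rational functions*, Mathematics of the USSR-Izvestiya 16 (1981), 83–101.

[5] J.-E. Andersson, *Best rational approximation to Markov functions*, Journal of Approximation Theory 76 (1994), 219–232.

[6] H. Stahl, *Best uniform rational approximation of $x^\alpha$ on $[0,1]$*, Acta Mathematica 190 (2003), 241–306.

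[7] F. Xue and T. Zhang, *Shifted tapered-pole approximation on finite sectors: An exact asymptotic and dimension control*, arXiv:2610.09256, 2026.

[8] E. A. Rakhmanov, *The Gonchar–Stahl $\rho^2$-theorem and associated directions in the theory of rational approximations of analytic functions*, Sbornik: Mathematics 207 (2016), 1236–1266.

[9] L. N. Trefethen, Y. Nakatsukasa, and J. A. C. Weideman, *Exponential node clustering at singularities for rational approximation, quadrature, and PDEs*, Numerische Mathematik 147 (2021), 227–254.

[10] A. B. J. Kuijlaars, K. T.-R. McLaughlin, W. Van Assche, and M. Vanlessen, *The Riemann–Hilbert approach to strong asymptotics for orthogonal polynomials on $[-1,1]$*, Advances in Mathematics 188 (2004), 337–398.

[11] K. Glover, *All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds*, International Journal of Control 39 (1984), 1115–1193.

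[12] R. J. Sela and C. M. Hurvich, *Computationally efficient methods for two multivariate fractionally integrated models*, Journal of Time Series Analysis 30 (2009), 631–651.

[13] V. V. Peller, *Hankel Operators and Their Applications*, Springer, 2003.

[14] F. W. J. Olver, D. W. Lozier, R. F. Boisvert, and C. W. Clark (eds.), *NIST Handbook of Mathematical Functions*, Cambridge University Press, 2010.
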